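# Multi-task Formation Control under Parametric Communication Uncertainties: Corrected Guarantees with Short Proofs

Claude

*Autonomous unpublished manuscript*

*Abstract*— Han and Panagou proposed a barrier-based controller for double integrators with uncertain communication weights, and claimed that it avoids collisions, preserves connectedness and reaches the desired formation. This claim is false at its stated strength. This paper proves corrected statements for the same controller, assuming nonnegative weights, a connected formation graph, a safe target and initial positions inside the barriers. Firstly, sufficiently high finite barriers ensure collision avoidance and connectedness, however often the links switch. The required height is explicit when no link is created. Secondly, if the links eventually stop changing, the velocities agree in the limit, and the formation is reached if and only if the collision-avoidance force tends to zero. Near the target, all objectives hold with no condition on switching. Two examples refute the original barrier height and the original convergence claim.

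## I. INTRODUCTION

Formation control steers a group of agents to prescribed relative positions using local measurements. Agents with a physical size and a limited sensing range must also stay apart and stay connected. Han and Panagou [1] consider these three tasks when the communication weights are polynomials in an uncertain parameter. Their Theorem 1 tests connectedness by Linear Matrix Inequalities (LMIs), in the manner of [2]. Their main result consists of Theorem 2, on *safety* (collision avoidance and connectedness), and Theorem 3, on *convergence*.

Earlier work on safety under switching can be divided by its treatment of the energy. One approach makes each pair potential constant outside its interaction range, so that the energy has no jumps [3], [4]. Another approach accounts for the jumps. If links are added with hysteresis and never lost, there are finitely many of them [5], and bounded potentials suffice [6]. An average dwell time can also be imposed, as in [7] for a different controller. The proof in [1] counts jumps. However, its controller allows links to be lost and created again, and its estimate [1, (19)] omits the energy of a new link.

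For convergence, collision avoidance is known to obstruct global stabilization. This is classical for navigation functions [8], and is proved in [9] for single-integrator formations under locally Lipschitz time-invariant feedback. The controller of [1] meets the same obstruction.

The main result of [1] therefore needs correction, and **it cannot be proved at its stated strength**. Keeping the controller unchanged, this paper contributes the following:

- The LMI test is proved in full by evaluating it on an eigenvector (Section III.A).
- Under the assumptions of [1] and Assumption 4 below, corrected safety and convergence theorems are derived from one energy identity (Section III.B). If no link is created, safety follows in a few lines, with no count of collision-barrier jumps. Link creation is handled by one further lemma, which gives a finite but non-explicit barrier height. Convergence, which is conditional or local, needs no invariance principle.
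- Theorem 2 of [1], with its prescribed barrier height, and the second assertion of its Theorem 3 are refuted (Section IV).

The energy is that of [1], made continuous by the device of [3], [4]. The local result uses the link count of [5], [6]. Differentiating the product of position and velocity is classical, as is the use of curve selection to prove gradient inequalities.

## II. PRELIMINARIES

Notations: $\|\cdot\|$: Euclidean norm; $1_N$: vector of $N$ ones; $A>0$ ($A\ge0$): symmetric positive definite (semidefinite) matrix; $\otimes$: Kronecker product; $z_{ij}=z_i-z_j$. A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. Two standard facts are used, both only in Lemma 2:

- *Tarski–Seidenberg theorem* [10, Prop. 2.2.4]: a set defined by polynomial inequalities, Boolean operations and quantifiers over real variables is semialgebraic.
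- *Curve selection lemma* [10, Prop. 8.1.13]: if $p$ is in the closure of a semialgebraic set $\mathcal B$, there is an analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=p$ and $\gamma((0,1))\subseteq\mathcal B$.

### A. Model Formulation

Consider $N\ge2$ agents in $\mathbb R^n$ with

$$\dot x_i=\rho_i,\qquad \dot\rho_i=u_i. \tag{1}$$

The safety distance $d_s$, avoidance radius $r_z$, sensing radius $r_s$ and hysteresis width $\varepsilon>0$ satisfy $0<d_s<r_z\le r_s-\varepsilon$. Two agents are linked if $\|x_{ij}\|\le r_s-\varepsilon$ and unlinked if $\|x_{ij}\|\ge r_s$. In between, they keep their status.

The weight $G_{ij}(t,\theta)$ equals a polynomial $w_{ij}(\theta)=w_{ji}(\theta)$ for a linked pair, and is zero otherwise. The constant parameter $\theta$ belongs to $\Omega=\{\theta: s_1(\theta)\ge0,\dots,s_l(\theta)\ge0\}$, where the $s_i$ are polynomials. The Laplacian matrix of $G$ is $L$, and we also write $L$ for $L\otimes I_n$.

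The desired formation has positions $\tau_i$ and edge set $\mathcal E^f$. Let $y_i=x_i-\tau_i$, $\ell_{ij}=\|\tau_{ij}\|$ and $\hat r_{ij}=r_s-\ell_{ij}$. For $\mu=(\mu_1,\mu_2)$ with positive entries, the barriers of [1] are

$$\Psi^e_{ij}(s)=\frac{s^2}{\hat r_{ij}-s+\hat r_{ij}^2/\mu_1},\qquad 
\Psi^c_{ij}(s)=\frac{(s-\ell_{ij})^2}{s-d_s+(\ell_{ij}-d_s)^2/\mu_2}. \tag{2}$$

Their *heights* are $\Psi^e_{ij}(\hat r_{ij})=\mu_1$ and $\Psi^c_{ij}(d_s)=\mu_2$. While the formation edges are present, the controller [1, (16)] has the stacked form

$$u=b_\mu-L(y+\rho),\qquad b_\mu=-\alpha^e-\alpha^c, \tag{3}$$

$$\alpha^e=\sum_{\{i,j\}\in\mathcal E^f}\nabla_y\Psi^e_{ij}(\|y_{ij}\|),\qquad 
\alpha^c=\sum_{i<j}\sigma_{ij}\nabla_y\Psi^c_{ij}(\|x_{ij}\|).$$

Here $\sigma_{ij}=1$ if $\|x_{ij}\|<r_z$ and $\sigma_{ij}=0$ if $\|x_{ij}\|>r_z$. At equality we allow any value in $[0,1]$, so the results cover both classical and Filippov solutions.

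### B. Problem Formulation

*Problem 1:* Find conditions under which (3) achieves the following for $\theta\in\Omega$:

1) $y_{ij}\to0$ and $\rho_{ij}\to0$ for all $i,j$;
2) the graph is connected for all $t\ge t_0$;
3) $\|x_{ij}(t)\|>d_s$ for all $i\ne j$ and $t\ge t_0$. □

The first three assumptions are those of [1].

- Assumption 1: $r_z\le\ell_{ij}\le r_s-\varepsilon$ on $\mathcal E^f$.
- Assumption 2: All formation edges are present at $t_0$.
- Assumption 3: $r_s>d_s+2\ell_{ij}$ for all $i,j$.
- Assumption 4: (a) For each $\theta\in\Omega$, the weights are nonnegative and the formation edges of positive weight connect all agents. (b) $\ell_{ij}>d_s$ for $i\ne j$. (c) At $t_0$,

$$\|y_{ij}\|<\hat r_{ij}\ \text{ on }\mathcal E^f,\qquad \|x_{ij}\|>d_s\ \text{ for } i\ne j. \tag{4}$$

*Remark 1:* Assumption 4 is not listed in [1]. Part (a) is implicit there, since connectedness is tested by Laplacian eigenvalues and maintained by protecting only the formation edges. It replaces the LMI hypothesis on the initial graph, and its connectedness requirement can be certified by applying Theorem 1 to the formation graph. Part (b) says that the target is safe. Part (c) says that the agents start inside the barriers. Both counterexamples satisfy all four assumptions. □

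The input depends only on differences, and $\sum_i u_i=0$. Subtracting the means, we may thus take $y$ and $\rho$ in $\mathcal X=\{z:\sum_i z_i=0\}$, with $\dot y=\rho$ and $x_{ij}=y_{ij}+\tau_{ij}$.

Let $\mathcal D\subset\mathcal X$ be the open set defined by (4). It contains $0$, and it is bounded because the formation graph is connected. While $y\in\mathcal D$, every formation edge has $\|x_{ij}\|<r_s$ and so remains present. **Objectives 2) and 3) therefore hold as long as $y$ stays in $\mathcal D$.** During that time,

$$\lambda\|z\|^2\le z^TL(t,\theta)z\le\Lambda\|z\|^2,\qquad z\in\mathcal X, \tag{5}$$

for constants $0<\lambda\le\Lambda$. This follows by comparing $L$ with the Laplacians of the formation graph and of the complete graph with weights $w_{ij}(\theta)$. If $\Omega$ is compact, continuity allows the same $\lambda,\Lambda$ for all $\theta$.

Between link changes, the closed loop is an upper semicontinuous differential inclusion with nonempty compact convex values. Its solutions exist locally and continue while they stay in a compact subset of $\mathcal D\times\mathcal X$ [11, §7]. Since $\varepsilon>0$, link changes cannot accumulate in finite time while $\rho$ is bounded. Time derivatives below are understood almost everywhere.

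## III. MAIN RESULTS

This section first treats the LMI test, and then the safety and convergence of (3).

### A. Checking the Connectedness of Uncertain Networks

Fix a graph with polynomial Laplacian $L(\theta)$. Let the columns of $Q$ form a basis of $\ker(1_N^T)$, and put $\widehat L=Q^TLQ$. Write $\Phi(A)=(\phi\otimes I)^TA(\phi\otimes I)$, where $\phi(\theta)$ lists all monomials up to the degree that matches the size of $A$. The test [1, (12)] seeks $c>0$ and matrices $\bar P\ge0$, $\bar R_i\ge0$, $\bar H\ge cI$ such that $\operatorname{trace}(\bar P)=1$ and

$$P\widehat L+\widehat LP=\Phi(\bar H)+\sum_i s_i\Phi(\bar R_i),\qquad P=\Phi(\bar P). \tag{6}$$

*Theorem 1:* If this test is feasible, then $P\widehat L+\widehat LP>0$, $P>0$ and $\widehat L>0$ on $\Omega$. If the weights are nonnegative on $\Omega$, the edges of positive weight form a connected graph for each $\theta\in\Omega$.

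*Proof:* Since $\phi$ contains the monomial $1$, (6) gives $P\widehat L+\widehat LP\ge cI$ on $\Omega$. Thus $2(Pv)^T\widehat Lv\ge c$ for every unit vector $v$. Hence $P\ge0$ has no kernel, so $P>0$. Taking $v$ to be an eigenvector of $\widehat L$ shows that its eigenvalue is positive. Finally, in a disconnected graph, the indicator vector of a component minus its mean is a nonzero vector of $\ker L\cap\ker(1_N^T)$, which contradicts $\widehat L>0$. □

### B. Multi-Objective Controller Analysis

When a collision barrier switches off, we keep its last value in the energy:

$$U_\mu(y)=\sum_{\{i,j\}\in\mathcal E^f}\Psi^e_{ij}(\|y_{ij}\|)+\sum_{i<j}\Psi^c_{ij}\big(\min\{\|x_{ij}\|,r_z\}\big).$$

This function is nonnegative and continuous on the closure of $\mathcal D$, and is at least $\min\{\mu_1,\mu_2\}$ on the boundary. Let $U_\infty$ and $b_\infty$ be obtained by setting $1/\mu_1=1/\mu_2=0$. Then $U_\infty$ tends to infinity at the boundary, so its sublevel sets are compact in $\mathcal D$.

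*Lemma 1:* Along any solution in $\mathcal D$, one has $\dot U_\mu=-\rho^Tb_\mu$ and $\dot U_\infty=-\rho^Tb_\infty$. Hence, between link changes,

$$W=\tfrac12\|\rho\|^2+\tfrac12y^TLy+U_\mu(y)\quad\text{satisfies}\quad \dot W=-\rho^TL\rho\le-\lambda\|\rho\|^2. \tag{7}$$

*Proof:* Each term of $U_\mu$ and $U_\infty$ is locally Lipschitz in time, and the chain rule applies to it except when $\|x_{ij}\|=r_z$. At almost every such time $\frac{d}{dt}\|x_{ij}\|=0$, so that collision term contributes zero to both sides. Substituting (3) gives (7). □

A new link raises $W$ by $\frac12w_{ij}\|y_{ij}\|^2$, and this may happen repeatedly. The next lemma is needed only for that case. It shows that large barrier forces cannot cancel one another.

*Lemma 2:* Under Assumptions 1–4, for every $M>0$ there is $E_M$ with the following property. If $p\in\mathcal D$ and $U_\infty(p)\ge E_M$, then there are a unit vector $v\in\mathcal X$ and $r\in(0,1]$ such that

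$$y\in\mathcal D\quad\text{and}\quad v^Tb_\infty(y)\ge M/r$$

for all $y\in\mathcal X$ with $\|y-p\|\le r$ and all admissible $\sigma_{ij}$.

*Proof:* Write the constraints (4) as $g_k(y)>0$, where $g_k=\hat r_{ij}^2-\|y_{ij}\|^2$ or $g_k=\|x_{ij}\|^2-d_s^2$. There are fewer than $N^2$ of these polynomials. Differentiating (2) gives

$$b_\infty=\sum_k a_k\frac{\nabla g_k}{g_k^2}, \tag{8}$$

where, with $s=\|y_{ij}\|$ and $s=\|x_{ij}\|$ respectively,

$$a_k=\frac{(2\hat r_{ij}-s)(\hat r_{ij}+s)^2}{2},\qquad 
a_k=\sigma_{ij}\frac{(\ell_{ij}-s)(s+\ell_{ij}-2d_s)(s+d_s)^2}{2s}.$$

Since $\ell_{ij}>d_s$ and $r_z>d_s$, there is $a>0$ such that $a_k\ge a$ whenever $g_k$ is small enough. Let $C\ge1$ bound all $|a_k|$ on $\mathcal D$, and the gradients and Hessians of all $g_k$ within distance $1$ of $\mathcal D$.

Put $\delta=\delta(p)=\min_kg_k(p)$, which tends to zero as $U_\infty(p)\to\infty$. Call $k$ *tight* at $p$ if $g_k(p)^2\le\delta$. Fix $A\ge1$ with $aA/8-4N^2C^2\ge2CM$. We claim that, whenever $\delta$ is small enough, some unit vector $v$ satisfies

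$$v^T\nabla g_k(p)\ge A\delta\quad\text{for every tight }k. \tag{9}$$

The set $\mathcal B$ of points of $\mathcal D$ with no such $v$ is semialgebraic. If the claim fails, the closure of $\mathcal B$ meets $\partial\mathcal D$. Curve selection then gives an analytic $\gamma$ with $\gamma(0)\in\partial\mathcal D$ and $\gamma(\xi)\in\mathcal B$ for $\xi>0$. For small $\xi$, only indices with $g_k(\gamma(0))=0$ can be tight. For these indices, $g_k\circ\gamma$ is analytic, zero at $0$ and positive afterwards, so

$$\frac{(g_k\circ\gamma)'(\xi)}{(g_k\circ\gamma)(\xi)}\to+\infty\quad\text{as }\xi\downarrow0.$$

In particular $\gamma'(\xi)\neq0$. Since $\gamma'$ is bounded near $0$, the vector $v=\gamma'(\xi)/\|\gamma'(\xi)\|$ satisfies (9) at $\gamma(\xi)$ for small $\xi$. This contradiction proves the claim.

Now let $\delta\le1$ be small, take $v$ from (9), and set $r=\delta/(2C)$. On the ball $\|y-p\|\le r$, each $g_k$ and each $\nabla g_k$ differs from its value at $p$ by at most $\delta/2$. Thus $g_k(p)/2\le g_k(y)\le2g_k(p)$, and $y\in\mathcal D$. The terms of (8) contribute to $v^Tb_\infty(y)$ as follows:

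- A tight index has $a_k\ge a$ and $v^T\nabla g_k(y)\ge A\delta/2$, so it contributes a positive amount.
- An index with $g_k(p)=\delta$ is tight, and contributes at least $aA/(8\delta)$.
- An index that is not tight contributes at least $-4C^2/\delta$.

The sum is at least $2CM/\delta=M/r$. □

*Theorem 2:* Let Assumptions 1–4 hold and $\theta\in\Omega$. A solution of (1), (3) exists for all $t\ge t_0$ and stays in a compact subset of $\mathcal D\times\mathcal X$ in each of the following cases:

1) No link is created along it, and $\mu_1,\mu_2>W(t_0)$.
2) $\mu_1,\mu_2>\mu^*$, with no condition on link changes. The finite number $\mu^*$ depends only on the formation, the radii, $\lambda$, $\Lambda$ and the initial state.

In both cases, the graph stays connected, collisions are avoided and the input is bounded. If $\Omega$ is compact, one $\mu^*$ serves for all $\theta\in\Omega$.

*Proof:* 1) By (7), $W$ does not increase between link changes, and deleting a link cannot increase it. Hence $\frac12\|\rho\|^2+U_\mu(y)\le W(t_0)<\min\{\mu_1,\mu_2\}$. This confines the state to a compact subset of $\mathcal D\times\mathcal X$.

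2) The idea is that the energy can reach a new maximum only during slow motion, while Lemma 2 rules out slow motion near the boundary. Let $V=\frac12\|\rho\|^2+U_\infty(y)$ and $R=\sup_{\mathcal D}\|y\|$, and set

$$K=\max\Big\{1,\frac{1+\Lambda R}{\lambda}\Big\},\qquad M=2K^2(4+\Lambda+\lambda),$$

$$E=\max\{V(t_0)+\lambda K^2,\ E_M+K^2/2\}.$$

On the compact set $\{U_\infty\le E\}$, one has $b_\mu\to b_\infty$ uniformly as $\mu_1,\mu_2\to\infty$. Choose $\mu^*$ so that $\|b_\mu-b_\infty\|\le1$ there whenever $\mu_1,\mu_2>\mu^*$. While $V\le E$, we then have

$$\dot\rho=b_\infty-L\rho+f,\qquad \|f\|\le1+\Lambda R\le\lambda K, \tag{10}$$

and Lemma 1 gives

$$\dot V\le\lambda\|\rho\|(K-\|\rho\|)\le\lambda K(K-\|\rho\|). \tag{11}$$

Suppose that $V$ first reaches $E$ at time $T$. Since $\dot V\le\lambda K^2$, one has $T\ge t_0+1$. Integrating (11) and using $V(T-h)\le V(T)$ yields

$$\int_{T-h}^T\|\rho\|\,dt\le Kh,\qquad 0<h\le1. \tag{12}$$

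Letting $h\to0$ gives $\|\rho(T)\|\le K$, so $U_\infty(y(T))\ge E_M$.

Take $v$ and $r$ from Lemma 2 at $p=y(T)$, and put $h=r/K\le 1$. By (12), $\|y(t)-p\|\le r$ on $[T-h,T]$, and $\|\rho(t_1)\|\le2K$ for some $t_1\in[T-h,T-h/2]$. Integrating (10) gives

$$\frac{M}{2K}\le\int_{t_1}^Tv^Tb_\infty\,dt
=v^T\big(\rho(T)-\rho(t_1)\big)+\int_{t_1}^Tv^T(L\rho-f)\,dt\le(3+\Lambda+\lambda)K.$$

This contradicts the choice of $M$. Hence the state stays in the compact set $\{V\le E\}$.

The remaining assertions follow from Section II.B and the boundedness of (3) on compact sets. □

Theorem 2 settles the last two objectives of Problem 1. We now turn to the first.

*Theorem 3:* Let Assumptions 1–4 hold, $\theta\in\Omega$ and $\mu_1,\mu_2>0$. In 1) and 2), consider a solution that stays in a compact subset of $\mathcal D\times\mathcal X$, as provided by Theorem 2.

1) If the links eventually stop changing, then $\rho_{ij}\to0$ for all $i,j$.
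2) If all $\rho_{ij}\to0$, then all $y_{ij}\to0$ if and only if $\alpha^c\to0$.
3) Every solution starting close enough to $(y,\rho)=(0,0)$ achieves all objectives of Problem 1, with no condition on link changes.

*Proof:* 1) After the last link change, (7) and $W\ge0$ show that $\|\rho\|^2$ is integrable. Since $\dot\rho$ is bounded, $\rho\to0$.

2) If $y\to0$, then $\|x_{ij}\|\to\ell_{ij}$. As $(\Psi^c_{ij})'(\ell_{ij})=0$, it follows that $\alpha^c\to0$. For the converse, we need only the weaker condition

$$y^T\alpha^c\ge-\tfrac{\lambda}{2}\|y\|^2-o(1)\quad\text{as }t\to\infty. \tag{13}$$

Each $\Psi^e_{ij}$ is increasing, so $y^T\alpha^e=\sum_{\mathcal E^f}(\Psi^e_{ij})'(\|y_{ij}\|)\|y_{ij}\|\ge0$. Therefore

$$\frac{d}{dt}(y^T\rho)=\|\rho\|^2-y^TL\rho-y^TLy-y^T\alpha^e-y^T\alpha^c\le-\tfrac\lambda2\|y\|^2+o(1).$$

Since $y^T\rho\to0$, integration gives $\int_t^{t+1}\|y\|^2\to0$. Together with $\dot y\to0$, this implies $y\to0$.

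3) Let $s=\|x_{ij}\|$. By (2), $(\Psi^c_{ij})'(s)$ has the sign of $s-\ell_{ij}$ for $s>d_s$. Hence $U_\mu\ge U_\mu(0)$. Moreover, the identity $2y_{ij}^Tx_{ij}=s^2-\ell_{ij}^2+\|y_{ij}\|^2$ gives

$$y^T\alpha^c=\sum_{i<j}\sigma_{ij}(\Psi^c_{ij})'(s)\frac{y_{ij}^Tx_{ij}}{s}\ge-\sum_{i<j}\frac{|(\Psi^c_{ij})'(s)|}{2s}\|y_{ij}\|^2.$$

The coefficients in the last sum tend to zero as $y\to0$. So there is a ball $\|y\|\le\eta$ in $\mathcal D$ on which $y^T\alpha^c\ge-\frac\lambda2\|y\|^2$ and, by Assumption 3, all $\|x_{ij}\|<r_s$.

Inside this ball no link is deleted, so fewer than $N^2$ links are created. By (5), each creation multiplies $W-U_\mu(0)$ by at most $\Lambda/\lambda$. With (7), this gives

$$\tfrac12\|\rho\|^2+\tfrac\lambda2\|y\|^2\le(\Lambda/\lambda)^{N^2}\big(W(t_0)-U_\mu(0)\big).$$

For initial states near $(0,0)$, the right side is less than $\lambda\eta^2/2$, so $y$ never leaves the ball. Then the links stop changing, 1) gives $\rho\to0$, and (13) gives $y\to0$. □

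*Remark 2:* The hypothesis of Theorem 3.1) is also assumed in the proof of [1, Theorem 3], although it is absent from that statement. It can be avoided by a small change of controller: sum the feedback $G_{ij}y_{ij}$ over formation neighbors only. With the formation Laplacian in the quadratic term of $W$, (7) then holds and $W$ has no jumps. The proofs of Theorems 2.1) and 3.1) give safety and velocity agreement for $\mu_1,\mu_2>W(t_0)$ under arbitrary link changes, without Lemma 2. □

## IV. EXAMPLES

Both examples use $d_s=1$, $r_z=2$, $r_s=12$, $\varepsilon=1$ and weights independent of $\theta$. They satisfy Assumptions 1–4. Their initial graphs pass the test (6) with $P=I/(N-1)$ and $\bar R_i=0$.

### A. Example 1: A 2-Agent Case

Let $e\in\mathbb R^n$ be a unit vector. Take one formation edge, with $w_{12}=1$ and $\tau_{12}=2e$, and start at rest with $x_{12}=-2e$. Then $\|y_{12}\|=4<10=\hat r_{12}$ and $W(t_0)\le8+16/6<11$. For $\mu_1,\mu_2\ge11$, Theorem 2.1) gives $\|x_{12}\|>1$ at all times.

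Each force is a bounded scalar multiple of $x_{12}$, $y_{12}$ or $\rho_{12}$. The component of $x_{12}$ orthogonal to $e$ thus solves a homogeneous linear equation with zero initial data, and stays zero. By continuity, $x_{12}=-se$ with $s>1$, so

$$\|y_{12}(t)\|=s+2>3\quad\text{for all }t\ge t_0.$$

Hence the second assertion of [1, Theorem 3] fails in every dimension, however high the barriers are. Its proof treats $\Psi^c_{ij}$ as an increasing function of $\|y_{ij}\|$, whereas it is a function of $\|x_{ij}\|$.

### B. Example 2: A 3-Agent Case

Fix any finite $\mu_1,\mu_2>0$. Let $n=1$, $\tau=(-2,0,2)$ and $\mathcal E^f=\{\{1,2\},\{2,3\}\}$, with $w_{12}=w_{23}=1$ and $w_{13}=w$. Start at rest at $x=(7,0,-7)$. Then $\|y_{12}\|=\|y_{23}\|=9<10$, and the link $\{1,3\}$ is absent.

By symmetry there is a solution $x=(q,0,-q)$. While $1<q<8$, it satisfies

$$\ddot q=-(\Psi^e_{12})'(q+2)-\sigma_{12}(\Psi^c_{12})'(q)-\kappa\,(q+2+\dot q),$$

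where $\kappa=1+2w$ if $\{1,3\}$ is present and $\kappa=1$ otherwise. Choose $w\ge\max_{[1,2]}|(\Psi^c_{12})'|$.

The first term is negative. The second is nonzero only if $q\le2$, in which case $\{1,3\}$ is present, so it is always at most $\kappa$. Since $q+2>3$, we obtain $\ddot q\le-\kappa(2+\dot q)$. As $\kappa\ge1$, it follows that

$$\dot q\le-2+2e^{-(t-t_0)},\qquad q\le9-2(t-t_0).$$

Thus $q$ decreases, and $\|x_{12}\|=q$ reaches $d_s$ by time $t_0+4$.

The threshold $\mu_{\max}$ of [1, Remark 2] involves only the barriers and the data at $t_0$, so it does not depend on $w$. It also stays bounded as $\mu_1,\mu_2\to\infty$, so all large heights meet it. Therefore [1, Theorem 2] fails with that threshold. A valid threshold must account for the weights of future links, as $\mu^*$ does through $\Lambda$.

## V. CONCLUSION AND DISCUSSION

This paper re-examines the guarantees of the controller in [1]. The LMI test holds in full. Under Assumptions 1–4, safety holds with bounded input and unrestricted link switching once the barriers are high enough. Convergence to the formation holds locally but not globally. For a solution covered by Theorem 2 whose links stop changing, it is equivalent to the vanishing of the collision-avoidance force.

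Two questions are left open. The first is an explicit value of $\mu^*$, which curve selection does not supply. The second is whether the velocities must agree under the unchanged controller when the links never stop changing. Neither question arises for the modified controller of Remark 2.
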